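\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\I}{\mathcal I}
\newcommand{\eps}{\varepsilon}

\title{\bfseries Tests for Heteroskedasticity in Nonparametric Regression with Ergodic Data under a Sharp Smoothness Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Feng and Song (2026) obtain root-$n$ tests of constant conditional variance for independent observations, assuming a smooth design density and a regression function whose smoothness $\tau$ exceeds the number $q$ of covariates. Using recursive residuals, we prove the corresponding expansion for every stationary ergodic sequence with martingale difference errors, four moments, and $\tau>q/2$. Neither a mixing condition nor a design density is required. The Cram\'er--von Mises test with multiplier critical values is asymptotically exact and detects Pitman alternatives. The Kolmogorov--Smirnov test needs one further assumption, which holds automatically under independent sampling. We also show that $q/2$ cannot be lowered, even when the covariates are known to be uniformly distributed. For $\tau<q/2$ no statistic admits the expansion at every ergodic null, and the minimax separation rate is exactly $n^{-2\tau/(2\tau+q)}$. The threshold $q/4$ known for variance estimation with independent data therefore does not extend to this setting.
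\end{abstract}

\section{Introduction}

Questions about conditional variance often arise when the covariates respond to earlier outcomes. Autoregressions and sequential experiments are examples. In such data the strength of the dependence is hard to assess, and the covariates may be discrete or tied. It is therefore useful to know how little must be assumed for a test of homoskedasticity to behave as if the conditional mean were known.

We work with the model
\begin{equation}\label{model}
Y_i=m(X_i)+\eps_i,\qquad i=1,\ldots,n,
\end{equation}
in which $X_i\in\R^q$ and $m$ is unknown. Feng and Song (2026), hereafter FS, test for constant variance while leaving the higher conditional moments of $\eps_i$ free. Their main result, Theorem 3.1, approximates a third-order $U$-process, with error $o_p(n^{-1/2})$, by an empirical process marked with the true squared errors. It assumes independent and identically distributed (i.i.d.) data, a bounded design density of smoothness above $q-1$, a mean of smoothness $\tau>q$, and more than four error moments.

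Processes marked with squared residuals go back to Zhu, Fujikoshi and Naito (2001). For a scalar covariate, Dette and Hetzler (2009) obtain root-$n$ tests from pseudo-residuals, and Kotekal and Kundu (2025) find minimax separation rates on a fixed grid. With dependent data, Mohr and Neumeyer (2019) expand a related process under geometric strong mixing, again with smoothness above $q$. Ghoudi, La\"ib and Chaouch (2021) allow martingale difference errors but specify the mean parametrically.

A second literature suggests that much less smoothness should suffice. With independent data, undersmoothing and higher-order corrections estimate variance functionals at the root-$n$ rate once $\tau>q/4$ (Robins et al., 2008; Cai, Levine and Wang, 2009; McClean et al., 2024). Below that threshold they still improve on the plug-in rate $n^{-2\tau/(2\tau+q)}$; see Aronow and Lopatto (2026) and Dobriban et al.\ (2026). To our knowledge, it has not been determined whether these gains survive when the covariates may depend on past errors.

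We extend the theorem of FS to ergodic data and find the smoothness threshold for that extension. First, a process built from recursive residuals has the required expansion under stationarity, ergodicity, $\tau>q/2$, and a finite fourth moment. The covariate distribution is arbitrary, and the statistic does not use $\tau$. For i.i.d.\ data, a weighted version has exactly the expansion of FS under weaker conditions on the density, the mean, and the errors. Second, when the covariates may depend on the past, the minimax separation rate is
\[
\max\{n^{-1/2},\,n^{-2\tau/(2\tau+q)}\},
\]
with no logarithmic factor. The lower bound uses stationary ergodic models with uniformly distributed covariates, so no bias correction can improve on the plug-in rate. Third, the threshold is also sharp in the pointwise sense in which FS state their theorem. If $\tau<q/2$, every sequence of statistics violates the expansion at some fixed ergodic null model.

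Several ingredients are borrowed. Recursive residuals were used for testing in linear models by Hedayat and Robson (1970) and Brown, Durbin and Evans (1975), and the determinant bound on their error follows Lai and Wei (1982). Fitting a nuisance function on past data to preserve a martingale is also the basis of van der Laan and Lendle (2014). Tsukuda and Nishiyama (2020) treat marked processes of ergodic data in $L^2$, and our multiscale predictor uses the chaining idea of Gaillard and Gerchinovitz (2015). The main new step is Lemma~\ref{feedback}. It constructs covariates that record the running posterior mean of the regression function, so that variation in the mean looks like variation in the variance. Feeding an estimate back into the input appears in Schalkwijk and Kailath (1966) and, in lower bounds for estimating a mean, in Khamaru et al.\ (2021) and Lattimore (2023). Superposing scales to get a pointwise lower bound follows Ritov and Bickel (1990).

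The tests are defined in Section~\ref{s2} and studied in Section~\ref{s3}. Section~\ref{s4} describes their computation, and Section~\ref{s5} records what remains open. All proofs are in Appendices A and B.

\section{Hypotheses and Test Statistics}\label{s2}

\subsection{The Hypotheses}

Let $(\I_i)$ be a filtration such that $X_i$ is $\I_{i-1}$-measurable and $Y_i$ is $\I_i$-measurable. Throughout, the errors in \eqref{model} satisfy $\E[\eps_i\mid\I_{i-1}]=0$, and we write $v_i=\E[\eps_i^2\mid\I_{i-1}]$. We test
\[
H_0:\ v_i=\sigma^2\quad\text{a.s.\ for all $i$, for some }\sigma^2\in(0,\infty).
\]
All other features of the conditional law of $\eps_i$ may vary with $X_i$ and with the past. For i.i.d.\ data, with $\I_{i-1}$ generated by $X_i$ and the earlier observations, this is the null hypothesis of FS.

For a stationary sequence, let $(X,\eps)$ have the law of $(X_i,\eps_i)$ and let $F$ be the distribution function of $X$. The fixed alternative $H_1$ is that $\E[\eps^2\mid X]$ is not a.s.\ constant. Equivalently,
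\[
T(x)=\E[(\eps^2-\E\eps^2)1(X\le x)]
\]
is not identically zero, where inequalities between vectors hold coordinatewise.

Fix a probability measure $\nu$ with support $\R^q$. We write $\|\cdot\|_\nu$ for the $L^2(\nu)$ norm and $\|\cdot\|_\infty$ for the supremum norm. Since $T$ is right-continuous, $\|T\|_\nu>0$ under $H_1$. We abbreviate $1_i(x)=1(X_i\le x)$ for $x\in[-\infty,\infty]^q$. Sums over $i$ run from $1$ to $n$.

\subsection{Test Statistics}

Divide $\mathcal B_n=(-\log n,\log n]^q$ into $J^q$ equal cubes of side $h$, where
\[
J=\big\lceil(\sqrt n/\log^2n)^{1/q}\big\rceil,\qquad h=2J^{-1}\log n.
\]
Let $\phi(x)$ be the vector with entries
\begin{equation}\label{basis}
1(x\in c)\{(x-x_c)/h\}^{\mathbf k},\qquad |\mathbf k|\le\lfloor q/2\rfloor,
\end{equation}
where $c$ runs over the cubes, $x_c$ is the center of $c$, and $\mathbf k$ is a multi-index. Put $\phi_i=\phi(X_i)$, $\iota_i=1(X_i\in\mathcal B_n)$, and $\lambda=1/n$. Each response is predicted by ridge regression on the preceding observations:
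\begin{equation}\label{ridge}
A_i=\lambda I+\sum_{k\le i}\phi_k\phi_k^\top,\qquad
\hat m_i=\phi_i^\top A_{i-1}^{-1}\sum_{k<i}\phi_kY_k,\qquad
w_i=\frac{\iota_i}{1+\phi_i^\top A_{i-1}^{-1}\phi_i}.
\end{equation}
Both $\hat m_i$ and $w_i$ are $\I_{i-1}$-measurable. The weight $w_i$ discounts predictions of high leverage, and this removes the need for conditions on the design. With $\hat\eps_i=Y_i-\hat m_i$ and $0/0=0$, define
\[
\hat\sigma^2=\frac{\sum_iw_i\hat\eps_i^2}{\sum_iw_i},\qquad
\hat\xi_i=w_i(\hat\eps_i^2-\hat\sigma^2),\qquad
\hat T_n(x)=\frac1n\sum_i\hat\xi_i1_i(x).
\]
The Cram\'er--von Mises (CvM) and Kolmogorov--Smirnov (KS) statistics are
\[
\widehat{CvM}_n=n\|\hat T_n\|_\nu^2,\qquad \widehat{KS}_n=n^{1/2}\|\hat T_n\|_\infty.
\]

\section{Asymptotic Theory}\label{s3}

\subsection{Basic Assumptions}

We keep the smoothness classes used by FS. Thus $m\in\mathcal F_\tau^p$ means that $m$ has continuous partial derivatives up to order $\lceil\tau\rceil-1$, and that there are $\varrho>0$ and a function $D$ with $\E D^p(X)<\infty$ for which the following holds at every $u$. The value $m(u)$ and those derivatives at $u$ are at most $D(u)$ in absolute value, and the Taylor polynomial $m_u$ of that order satisfies
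\[
|m(x)-m_u(x)|\le D(u)\|x-u\|^\tau\quad\text{whenever }\|x-u\|<\varrho.
\]
The classes grow as $\tau$ or $p$ decreases.

\begin{description}
\item Assumption 1. The sequence $(X_i,\eps_i)$ is strictly stationary and ergodic.
\item Assumption 2. $m\in\mathcal F_\tau^2$ for some $\tau>q/2$.
\item Assumption 3. $\E\eps^4<\infty$.
\item Assumption 4 (KS statistic only). (i) For each large $n$ and each coordinate $l$, there is a nonrandom partition of $\R$ into at most $e^{\sqrt n}$ intervals, single points allowed, such that the largest number of $X_{1l},\ldots,X_{nl}$ in one interval of positive length is $O_p(\sqrt n)$. (ii) The process
\[
Z_n(x)=n^{-1/2}\sum_i(\eps_i^2-v_i)1_i(x)
\]
is asymptotically equicontinuous in probability for $d(x,z)=\E|1(X\le x)-1(X\le z)|$.
\item Assumption 5 (Exact size only). Under $H_0$, neither $X$ nor $\eps^2$ is a.s.\ constant.
\end{description}

\begin{remark}
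For i.i.d.\ data, Assumption 4 follows from Assumption 3. For (i), take the marginal quantiles of orders $k/n^3$ as single points, together with the open intervals they leave. Two observations share an open interval with probability at most $1/n$. Part (ii) is Donsker's theorem for a VC class with a square-integrable envelope.

For time series, (i) holds if $\E\|X\|^\gamma<\infty$ and $\sup_{k>1}\PP(|X_{kl}-X_{1l}|\le t)\le Ct^\gamma$ for some $\gamma>0$: cover $[-n^{2/\gamma},n^{2/\gamma}]$ by intervals of length $n^{-3/\gamma}$. Part (ii) involves no estimated quantity, and such tightness is needed for a KS limit even when $m$ is known. See Koul and Stute (1999) and Escanciano (2007) for sufficient conditions.
\end{remark}

The effect of estimating $m$ is controlled by one quantity. Let $\Delta_i=m(X_i)-\hat m_i$ and $S_n=\sum_iw_i\Delta_i^2$.

\begin{proposition}\label{prop}
Under Assumptions 1--3, $\E S_n=o(n)$. If $H_0$ holds, then $\E S_n=o(n^{1/2})$.
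\end{proposition}

\subsection{Asymptotic Null Distributions}

With $\xi_i=\eps_i^2-\sigma^2$, the infeasible counterpart of $\hat T_n$ is
\[
T_n^0(x)=\frac1n\sum_i\xi_i\{1_i(x)-F(x)\}.
\]

\begin{theorem}\label{main}
Under $H_0$ and Assumptions 1--3,
\[
\|\hat T_n-T_n^0\|_\nu=o_p(n^{-1/2}).
\]
If Assumption 4 also holds, and in particular if the data are i.i.d., then
\[
\sup_x|\hat T_n(x)-T_n^0(x)|=o_p(n^{-1/2}).
\]
\end{theorem}

Let $B$ be the tight centered Gaussian process with covariance
\[
\Gamma(x,z)=\E\big[(\eps^2-\sigma^2)^2\{1(X\le x)-F(x)\}\{1(X\le z)-F(z)\}\big].
\]

\begin{corollary}\label{null}
Under $H_0$ and Assumptions 1--3, $n^{1/2}\hat T_n\Rightarrow B$ in $L^2(\nu)$ and $\widehat{CvM}_n\xrightarrow{d}\|B\|_\nu^2$. With Assumption 4, the convergence holds in $\ell^\infty(\R^q)$ and $\widehat{KS}_n\xrightarrow{d}\|B\|_\infty$.
\end{corollary}

FS weight by the squared design density to clear random denominators. We omit that weight because no density need exist, but it can be restored in their setting.

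\begin{corollary}\label{weighted}
Let the data be i.i.d.\ with a bounded design density $f$, and let $H_0$ and Assumptions 2--3 hold. Let $\hat f\ge0$ be computed from the covariates, with $\max_i\hat f(X_i)=O_p(1)$ and $\sum_i|\hat f(X_i)-f(X_i)|=o_p(n)$; a histogram with cubic bins of volume $n^{-1/2}$ will do. If $w_i$ is replaced by $\hat f^2(X_i)w_i$, then
\[
\sup_x\Big|\hat T_n(x)-\frac1n\sum_if^2(X_i)\xi_i\{1_i(x)-r(x)\}\Big|=o_p(n^{-1/2}),
\]
where $r(x)=\E[f^2(X)1(X\le x)]/\E f^2(X)$. This is the expansion in Theorem 3.1 of FS.
\end{corollary}

\subsection{Asymptotic Power under Alternatives}

\begin{theorem}\label{fixed}
Under $H_1$ and Assumptions 1--3, $\|\hat T_n-T\|_\infty=o_p(1)$. Hence $\widehat{CvM}_n/n$ and $\widehat{KS}_n/\sqrt n$ have positive probability limits.
\end{theorem}

When there is feedback, changing the variance also changes the law of the covariates. We therefore define local alternatives as arrays. Fix a null model satisfying Assumptions 1--3, with stationary law that of $(X,\eps)$, and a function $\pi$ with $\E\pi^2(X)<\infty$. Consider models with the same $m$ and
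\[
H_{1n}:\ v_i=\sigma^2+n^{-1/2}\pi(X_i),
\]
subject to two regularity conditions.
\begin{description}
\item (L1) Over all $i\le n$ and all $n$, the $X_i$ are tight, $\E D^2(X_i)$ is bounded, and $\eps_i^4$ and $\pi^2(X_i)$ are uniformly integrable.
\item (L2) For $g(X,\eps)$ equal to $1$, $\pi(X)$, or $(\eps^2-\sigma^2)^2$,
\[
\sup_x\Big|\frac1n\sum_ig(X_i,\eps_i)1_i(x)-\E[g(X,\eps)1(X\le x)]\Big|=o_p(1).
\]
\end{description}
The drift $\Pi(x)=\E[\pi(X)\{1(X\le x)-F(x)\}]$ is nonzero unless $\pi(X)$ is a.s.\ constant.

\begin{theorem}\label{local}
Under $H_{1n}$, $\|\hat T_n-T_n^0\|_\nu=o_p(n^{-1/2})$ and $n^{1/2}\hat T_n\Rightarrow B+\Pi$ in $L^2(\nu)$. If the array satisfies Assumption 4, both statements hold in $\ell^\infty(\R^q)$.
\end{theorem}

The rows need not be stationary. With $\pi=0$, the theorem therefore also covers fixed designs and sequential experiments that satisfy (L1) and (L2).

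\subsection{Multiplier Bootstrap Approximation}

We use the multiplier scheme of FS. Let $V_i$ be bounded i.i.d.\ variables, independent of the data, with $\E V_i=0$ and $\E V_i^2=1$. Set
\[
\hat r(x)=\frac{\sum_iw_i1_i(x)}{\sum_iw_i},\qquad
\hat T_n^*(x)=\frac1n\sum_iV_i\hat\xi_i\{1_i(x)-\hat r(x)\}.
\]

\begin{theorem}\label{boot}
Let Assumptions 1--3 hold. Under $H_0$ or $H_{1n}$, conditionally on the data, $n^{1/2}\hat T_n^*\Rightarrow B$ in $\ell^\infty(\R^q)$ in probability. Under $H_1$, $\|\hat T_n^*\|_\infty=o_p(1)$.
\end{theorem}

\begin{corollary}\label{size}
Let Assumptions 1--3 and 5 hold and let $0<\alpha<1$. Reject when $\|\hat T_n\|_\nu$ exceeds the conditional $(1-\alpha)$-quantile of $\|\hat T_n^*\|_\nu$. The rejection probability tends to $\alpha$ under $H_0$, to one under $H_1$, and to $\PP(\|B+\Pi\|_\nu>c_{1-\alpha})$ under $H_{1n}$, where $c_{1-\alpha}$ is the $(1-\alpha)$-quantile of $\|B\|_\nu$. With Assumption 4, the same holds for $\|\cdot\|_\infty$.
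\end{corollary}

\subsection{Sharpness of the Smoothness Condition}

Let $\|m\|_{C^\tau}$ be the least constant that bounds $m$, its partial derivatives up to order $\lceil\tau\rceil-1$, and the H\"older constants of exponent $\tau-\lceil\tau\rceil+1$ of the highest ones. A function with finite norm belongs to $\mathcal F_\tau^p$ for every $p$. Let $\mathcal P$ consist of all models \eqref{model}, stationary or not, with
\[
X_i\in[0,1]^q,\qquad \|m\|_{C^\tau}\le1,\qquad \E[\eps_i^4\mid\I_{i-1}]\le16,
\]
and let $\mathcal P_0$ be those that satisfy $H_0$.

A dependent sample may fail to visit the region where the variance changes. We therefore measure the heteroskedasticity present in the sample,
\[
\bar T_n(x)=\frac1n\sum_i(v_i-\bar v)1_i(x),\qquad \bar v=\frac1n\sum_iv_i,
\]
and define the testing risk by an infimum over all tests $\varphi$:
\[
\mathcal R_n(\rho)=\inf_\varphi\Big\{\sup_{P\in\mathcal P_0}\E_P\varphi+\sup_{P\in\mathcal P}\E_P\big[(1-\varphi)1(\|\bar T_n\|_\nu\ge\rho)\big]\Big\}.
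\]

\begin{theorem}\label{minimax}
Let $\tau>0$ and $\rho_n=\max\{n^{-1/2},n^{-2\tau/(2\tau+q)}\}$. For every $\gamma\in(0,1)$ there are $c,C>0$ such that, for all large $n$,
\[
\mathcal R_n(C\rho_n)\le\gamma,\qquad \mathcal R_n(c\rho_n)\ge1-\gamma.
\]
The lower bound remains true if all models are stationary and ergodic with $X_i$ uniform on $[0,1]^q$, the null errors are i.i.d.\ $N(0,1)$, and the alternatives have $m=0$ and $v_i$ a function of $X_i$.
\end{theorem}

Thus separation at the root-$n$ rate is possible exactly when $\tau\ge q/2$. The least favorable models in Theorem~\ref{minimax} change with $n$, whereas Theorem~\ref{main} concerns a fixed model. The next result shows that fixing the model does not help.

Let $\mathcal N$ be the set of members of $\mathcal P_0$ that satisfy Assumptions 1 and 5 and have $\sigma^2=1$ and $X$ uniform on $[0,1]^q$. Put $\pi_0(x)=x_1^2$. For $\kappa>0$, the \emph{$\kappa$-alternative} to a member of $\mathcal N$ adds $n^{-1/4}\{\kappa\pi_0(X_i)\}^{1/2}e_i''$ to $Y_i$, where the $e_i''$ are new independent $N(0,1)$ variables. This is a sequence $H_{1n}$ with $\pi=\kappa\pi_0$.

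\begin{theorem}\label{pointwise}
Let $0<\tau<q/2$.
\begin{enumerate}
\item[(a)] Let $\kappa>0$, and let $\varphi_n$ be tests with $\limsup_n\E\varphi_n\le\alpha$ at each member of $\mathcal N$. Then $\liminf_n\E\varphi_n\le\alpha$ along the $\kappa$-alternative to some member of $\mathcal N$.
\item[(b)] No sequence of statistics $\tilde T_n$ satisfies $\|\tilde T_n-T_n^0\|_\nu=o_p(n^{-1/2})$ at each member of $\mathcal N$.
\end{enumerate}
\end{theorem}

\section{Practical Implementation}\label{s4}

The matrix $A_i$ is block diagonal, with one block for each cube. An observation changes one block by a matrix of rank one. For fixed $q$, the residuals and weights are therefore obtained in one pass with $O(n)$ arithmetic operations. They are computed once and reused for all multiplier draws, and no block length or long-run variance is needed.

Time series must be processed in temporal order. An i.i.d.\ sample may be processed in any order chosen independently of the data. The order affects only the remainder in Theorem~\ref{main}. Our choices of $J$ and $\lambda$ are made for the asymptotic theory, and we have not studied their finite-sample performance.

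\section{Concluding Remarks}\label{s5}

For ergodic data with martingale difference errors, homoskedasticity can be tested as if the mean were known when $\tau>q/2$, and this is impossible in general when $\tau<q/2$. The obstacle is feedback from errors to covariates, and knowing the design distribution does not remove it.

Three limits should be noted. At $\tau=q/2$ we obtain the root-$n$ separation rate but do not decide whether the expansion is attainable. For dependent data the KS limit relies on Assumption 4. Finally, we do not claim that $q/2$ is optimal within the subclass of i.i.d.\ models.

\appendix
\section{Proofs for Sections 3.1--3.4}

Below, $C$ denotes constants that do not depend on $n$. For integrable $g$, the class $\{g\,1(X\le x)\}_x$ is covered by finitely many $L^1$ brackets of any given size. The ergodic theorem then gives (L2) under Assumptions 1 and 3. Hence $H_0$ is the case $\pi=0$ of $H_{1n}$, and we treat the two together.

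We use two standard results. First, a martingale difference array $(u_{ni})$ with $\E\max_iu_{ni}^2\to0$ and $\sum_iu_{ni}^2\xrightarrow{p}s^2$, a constant, has $\sum_iu_{ni}\xrightarrow{d}N(0,s^2)$ (McLeish, 1974). Second, under any probability measure, indicators of lower or upper orthants have $L^2$ covering numbers at most $C\epsilon^{-2q}$ for $\epsilon<1$. The entropy bound for sub-Gaussian processes then gives, for any numbers $a_i$ determined by the sample,
\begin{equation}\label{vc}
\E^*\sup_x\Big|\sum_iV_ia_i1_i(x)\Big|\le C\Big(\sum_ia_i^2\Big)^{1/2},
\end{equation}
where $\E^*$ integrates over the multipliers (van der Vaart and Wellner, 1996, Theorem 2.6.4 and Corollary 2.2.8).

\subsection{Auxiliary Lemmas}

\begin{lemma}\label{rls}
In \eqref{ridge}, allow any $\lambda>0$ and any bounded map $\phi$ such that $\phi_i=0$ when $\iota_i=0$. Suppose $\E Y_i^2<\infty$. For a nonrandom vector $\beta$, let $\beta^\circ$ be obtained by setting to zero the coordinates in which all of $\phi_1,\ldots,\phi_n$ vanish. Then
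\begin{gather*}
\sum_i(\iota_i-w_i)\le\log\det(A_n/\lambda),\\
\E S_n\le\E\sum_i(\iota_i-w_i)v_i+\E\sum_i\iota_i\{m(X_i)-\beta^\top\phi_i\}^2+\lambda\E\|\beta^\circ\|^2.
\end{gather*}
\end{lemma}

\begin{proof}
Let $\ell_i=\phi_i^\top A_{i-1}^{-1}\phi_i$. The first claim follows from $\det A_i=(1+\ell_i)\det A_{i-1}$ and $\iota_i-w_i=\ell_i/(1+\ell_i)\le\log(1+\ell_i)$.

Let $L_i(b)=\lambda\|b\|^2+\sum_{k\le i}\iota_k(Y_k-b^\top\phi_k)^2$, with minimizer $b_i$. Then $\hat m_i=b_{i-1}^\top\phi_i$ and
\[
L_i(b_{i-1}+u)=\min L_{i-1}+u^\top A_{i-1}u+\iota_i(\hat\eps_i-u^\top\phi_i)^2.
\]
Minimizing over $u$ gives $\min L_i=\min L_{i-1}+w_i\hat\eps_i^2$. Hence
\[
\sum_iw_i(\eps_i+\Delta_i)^2\le L_n(\beta^\circ)=\lambda\|\beta^\circ\|^2+\sum_i\iota_i\{\eps_i+m(X_i)-\beta^\top\phi_i\}^2.
\]
Take expectations. Each $\hat m_i$ is square-integrable, being a combination of earlier responses with bounded coefficients. The terms linear in $\eps_i$ therefore have mean zero, and the second claim follows.
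\end{proof}

\begin{lemma}\label{mart}
Let $u_i$ be martingale differences for $(\I_i)$ with $s^2=\sum_i\E u_i^2<\infty$, and let $M(x)=\sum_iu_i1_i(x)$. Then $\E\|M\|_\nu^2\le s^2$ and $\E M(\infty)^2=s^2$. Under Assumption 4(i), $\|M\|_\infty=O_p(n^{1/4}s)$.
\end{lemma}

\begin{proof}
The first two claims follow from orthogonality, because $1_i(x)$ is $\I_{i-1}$-measurable.

For the third we use the inequality $e^{y-y^2/6}\le1+y+y^2/3$ (Delyon, 2009). It holds because $\log(1+y+y^2/3)-y+y^2/6$ has derivative $y^3/\{9(1+y+y^2/3)\}$. Put
\[
M_G=\sum_iu_i1(X_i\in G),\qquad W=\sum_i\big\{u_i^2/6+\E[u_i^2\mid\I_{i-1}]/3\big\}.
\]
Iterated conditioning gives $\E\exp(tM_G-t^2W)\le1$ for each real $t$ and nonrandom set $G$. For a family of $N$ sets, it follows that $\E\exp(t\max_G|M_G|-t^2W)\le2N$ for $t>0$. Since $\E W=s^2/2$, Jensen's inequality and optimization in $t$ give
\[
\E\max_G|M_G|\le s\sqrt{2\log(2N)}.
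\]

Given $x$, let $G_l$ be the union of the partition intervals contained in $(-\infty,x_l]$, and let $G=\prod_lG_l$. At most $(e^{\sqrt n}+1)^q$ such sets arise, so $\max_G|M_G|=O_p(n^{1/4}s)$. The set $(-\infty,x_l]\setminus G_l$ is empty or lies in one interval of positive length. Thus $M(x)-M_G$ has $O_p(\sqrt n)$ nonzero terms, uniformly in $x$. By the Cauchy--Schwarz inequality it is uniformly $O_p(n^{1/4})(\sum_iu_i^2)^{1/2}=O_p(n^{1/4}s)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop}}

We also prove the second claim under $H_{1n}$. Decreasing $\tau$ if necessary, assume $q/2<\tau\le\lfloor q/2\rfloor+1$. The Taylor polynomials then have degree at most $\lfloor q/2\rfloor$.

The matrix $A_n/\lambda$ has order $CJ^q$ and eigenvalues at most $1+Cn^2$. By Lemma~\ref{rls}, $\sum_i(\iota_i-w_i)\le C\sqrt n/\log n$. Tightness of the $X_i$ then gives $\E\sum_i(1-w_i)=o(n)$. By truncation,
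\begin{equation}\label{ui}
\E\sum_i(1-w_i)|g_i|=o(n)\quad\text{for every uniformly integrable array }(g_i).
\end{equation}
Taking $g_i=\eps_i^2$ shows that $\E\sum_i(\iota_i-w_i)v_i=o(n)$. Under $H_{1n}$, taking $g_i=\pi(X_i)$ gives the stronger bound
\begin{equation}\label{lev}
\E\sum_i(\iota_i-w_i)v_i\le C\sigma^2\sqrt n/\log n+o(\sqrt n)=o(\sqrt n).
\end{equation}

Let $\bar F$ be the average of the laws of $X_1,\ldots,X_n$. In each cube $c$ with $\bar F(c)>0$, choose $u_c$ such that $D^2(u_c)\bar F(c)\le\int_cD^2d\bar F$. Let the block $\beta_c$ represent $m_{u_c}$ in the basis \eqref{basis}, and set the other blocks to zero. For large $n$ we have $\|\beta_c\|\le CD(u_c)$ and $|m-m_{u_c}|\le CD(u_c)h^\tau$ on $c$. Therefore
\[
\E\sum_i\iota_i\{m(X_i)-\beta^\top\phi_i\}^2\le Cnh^{2\tau}\int D^2d\bar F\le Cn^{1-\tau/q}(\log n)^C=o(\sqrt n).
\]
The cube $c$ is visited with probability at most $n\bar F(c)$, so $\lambda\E\|\beta^\circ\|^2\le C\int D^2d\bar F\le C$. Lemma~\ref{rls} now gives both claims.\qed

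\subsection{Proofs of Theorems~\ref{main} and \ref{local} and Corollaries~\ref{null} and \ref{weighted}}

\emph{The expansion.} Let $\zeta_i=\eps_i^2-v_i$, and put
\[
\hat R(x)=\sum_iw_i(\hat\eps_i^2-\sigma^2)1_i(x),\qquad R(x)=\sum_i\xi_i1_i(x).
\]
The coefficient of $1_i(x)$ in $\hat R-R$ is
\begin{equation}\label{five}
w_i\Delta_i^2+2w_i\Delta_i\eps_i-(\iota_i-w_i)\zeta_i-(1-\iota_i)\zeta_i-n^{-1/2}(1-w_i)\pi(X_i).
\end{equation}
We show that each term contributes $o_p(\sqrt n)$ in $\|\cdot\|_\nu$ and at $x=\infty$, and also in $\|\cdot\|_\infty$ under Assumption 4.

For the first, third, and fifth terms, the sum of absolute values has expectation $o(\sqrt n)$. This follows, respectively, from Proposition~\ref{prop}, from \eqref{lev} and $\E[|\zeta_i|\mid\I_{i-1}]\le2v_i$, and from \eqref{ui}.

For the second term, uniform integrability of $\pi^2(X_i)$ implies that $\max_iv_i\le\sigma^2+1$ with probability tending to one. Apply Lemma~\ref{mart} to $u_i=w_i\Delta_i\eps_i1(v_i\le\sigma^2+1)$. Here $s^2\le(\sigma^2+1)\E S_n=o(\sqrt n)$, so $n^{1/4}s=o(\sqrt n)$.

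For the fourth term, $\sum_i\E(1-\iota_i)\zeta_i^2\le\sum_i\E(1-\iota_i)\eps_i^4=o(n)$ by (L1). Lemma~\ref{mart} handles $\|\cdot\|_\nu$ and $x=\infty$. For the supremum, expand
\[
\iota_i1_i(x)=\prod_{l=1}^q\big\{1(X_{il}\le x_l\wedge\log n)-1(X_{il}\le x_l\wedge(-\log n))\big\}
\]
into $2^q$ signed orthant indicators. The corner of the leading orthant is within $d$-distance $\PP(X\notin\mathcal B_n)$ of $x$. Every other corner is within that distance of $-\infty$, where $Z_n=0$. Assumption 4(ii) gives the required bound.

Finally, when $\sum_iw_i>0$,
\begin{equation}\label{center}
n\hat T_n=\hat R-\hat R(\infty)\hat r,\qquad nT_n^0=R-R(\infty)F.
\end{equation}
By \eqref{ui} and (L2), $n^{-1}\sum_iw_i\xrightarrow{p}1$ and $\|\hat r-F\|_\infty=o_p(1)$. Also $R(\infty)=\sum_i\zeta_i+n^{-1/2}\sum_i\pi(X_i)=O_p(\sqrt n)$. This proves the expansions. It also shows that $\hat\sigma^2-\sigma^2=\hat R(\infty)/\sum_iw_i=O_p(n^{-1/2})$.

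\medskip
\emph{The limit law.} Let $g_i=1_i-F$ and $B_n=Z_n-Z_n(\infty)F=n^{-1/2}\sum_i\zeta_ig_i$. By (L2),
\begin{equation}\label{drift}
\|\sqrt n\,T_n^0-B_n-\Pi\|_\infty=o_p(1).
\end{equation}
We have $1_i(x)1_i(z)=1_i(x\wedge z)$ and $\sum_i(\zeta_i-\xi_i)^2=O_p(1)$. Hence (L2) gives $n^{-1}\sum_i\zeta_i^2g_i(x)g_i(z)\xrightarrow{p}\Gamma(x,z)$ uniformly in $(x,z)$. Uniform integrability gives $\E\max_i\zeta_i^2=o(n)$. By McLeish's theorem, the finite-dimensional distributions of $B_n$ converge to those of $B$, and so do its projections on finite-dimensional subspaces of $L^2(\nu)$.

The set $\{1(u\le\cdot)-F:u\in\R^q\}$ is totally bounded in $L^2(\nu)$. It therefore lies within any given distance $\epsilon$ of a finite-dimensional subspace. By orthogonality of martingale differences, the component of $B_n$ perpendicular to that subspace has mean squared norm at most $C\epsilon^2$. The same bound holds for $B$. Hence $B_n\Rightarrow B$ in $L^2(\nu)$. Under Assumption 4(ii), $Z_n$ is asymptotically tight in $\ell^\infty$ because the index set is totally bounded for $d$. The convergence then holds there too.

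\medskip
\emph{Corollary~\ref{weighted}.} For i.i.d.\ data we may include all covariates in $\I_0$. The analogue of \eqref{five} is
\[
\hat f^2(X_i)\{w_i\Delta_i^2+2w_i\Delta_i\eps_i-(\iota_i-w_i)\xi_i\}+a_i\xi_i,\qquad a_i=\iota_i\hat f^2(X_i)-f^2(X_i).
\]
On the $\I_0$-event $\{\max_i\hat f(X_i)\le C\}$, whose probability is close to one for large $C$, the first three terms are bounded as before. Given the covariates, the $\xi_i$ are independent and centered. Symmetrization and \eqref{vc} bound the conditional mean of $\sup_x|\sum_ia_i\xi_i1_i(x)|$ by $C(\sum_ia_i^2\E[\xi_i^2\mid X_i])^{1/2}$. This is $o_p(\sqrt n)$ by truncation, since $\max_i|a_i|=O_p(1)$ and $\sum_i|a_i|=o_p(n)$. The reweighted $\hat r$ converges uniformly to $r$, and the argument at \eqref{center} applies.\qed

\subsection{Proofs of Theorems~\ref{fixed} and \ref{boot} and Corollary~\ref{size}}

Under $H_1$, interpret $\sigma^2$ as $\E\eps^2$. In all cases,
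\begin{equation}\label{marks}
\hat\xi_i-\xi_i=w_i\Delta_i^2+2w_i\Delta_i\eps_i-(1-w_i)\xi_i-w_i(\hat\sigma^2-\sigma^2).
\end{equation}

Under $H_1$, the absolute values of the first three terms sum to $o_p(n)$, by Proposition~\ref{prop}, the Cauchy--Schwarz inequality, and \eqref{ui}. Since $\sum_i\hat\xi_i=0$ and $\sum_i\xi_i=o_p(n)$, summing \eqref{marks} gives $\hat\sigma^2\xrightarrow{p}\sigma^2$. Thus $\sum_i|\hat\xi_i-\xi_i|=o_p(n)$, and the uniform ergodic theorem proves Theorem~\ref{fixed}. Moreover $(\sum_i\hat\xi_i^2)^{1/2}\le o_p(n)+(\sum_i\xi_i^2)^{1/2}=o_p(n)$, so \eqref{vc} gives $\|\hat T_n^*\|_\infty=o_p(1)$.

Under $H_{1n}$, (L1) gives $\max_i\eps_i^2=o_p(\sqrt n)$. By \eqref{marks},
\[
\sum_i(\hat\xi_i-\xi_i)^2\le C\Big\{S_n^2+S_n\max_i\eps_i^2+\sum_i(1-w_i)\xi_i^2+n(\hat\sigma^2-\sigma^2)^2\Big\}=o_p(n).
\]
Let $Z_n^*(x)=n^{-1/2}\sum_iV_i\xi_i1_i(x)$. By \eqref{vc} and the uniform consistency of $\hat r$,
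\[
\|\sqrt n\,\hat T_n^*-Z_n^*+Z_n^*(\infty)F\|_\infty=o_p(1).
\]
Given the sample, $Z_n^*$ is sub-Gaussian for the semimetric defined by $d_n^2(x,z)=n^{-1}\sum_i\xi_i^2|1_i(x)-1_i(z)|$. By (L2), both $d_n$ and the conditional covariance converge uniformly in probability, and the limit of $d_n$ is totally bounded. The covering numbers for $d_n$ are at most $C\{1+(n^{-1}\sum_i\xi_i^2)^{1/2}/\epsilon\}^{2q}$. The entropy bound used for \eqref{vc} therefore gives conditional asymptotic equicontinuity. Lindeberg's condition holds because $\max_i|\xi_i|=o_p(\sqrt n)$. This proves Theorem~\ref{boot}.

Under Assumption 5, $0<F(x)<1$ on a set with nonempty interior, and $\Gamma(x,x)>0$ there. So $B$ is nonzero in both norms. The norm of a nonzero, tight, centered Gaussian element has a continuous distribution function that is strictly increasing on $(0,\infty)$ (see Davydov, Lifshits and Smorodina, 1998, Theorem 11.1). Under $H_0$ and $H_{1n}$ the bootstrap quantiles, multiplied by $\sqrt n$, thus converge to $c_{1-\alpha}$. Under $H_1$ the unscaled quantiles tend to zero while the norm of $\hat T_n$ has a positive limit. Corollary~\ref{size} follows.\qed

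\section{Proofs for Section 3.5}

\subsection{A Design with Feedback}

Fix $\eta\in(0,1/4]$ and an integer $J$, and divide $[0,1)^q$ into $K=J^q$ equal cubes. Let $c(u)$ be the cube containing $u$. Let $z(u)\in[-1,1)^q$ be the position of $u$ after that cube is centered and rescaled. Define
\[
t(u)=\tanh\{\eta z_1(u)\},\qquad \mathcal M=\{u:|z_1(u)|>1-\eta\},\qquad \psi(u)=\Psi(z(u)).
\]
Here $\Psi$ is a smooth function with values in $[0,1]$, equal to one on $[-1+3\eta,1-3\eta]^q$ and to zero outside $[-1+2\eta,1-2\eta]^q$. Thus $\psi=0$ on $\mathcal M$. If $U$ is uniform and $U'$ is arbitrary, then
\begin{equation}\label{defect}
\E\big[1-\psi^2(U)\{1-t^2(U')\}\big]\le3q\eta+\eta^2\le4q\eta.
\end{equation}

\begin{lemma}\label{feedback}
Suppose $\delta>0$ and $n\delta^2\le\eta^7K$. There are laws $P_\theta$, $\theta\in\{-1,1\}^K$, and $Q$ for a sequence $(U_i,O_i)_{i\in\mathbb Z}$ with the following properties. Under each law, $U_i$ is uniform on $[0,1)^q$, and $(U_i,O_i)$ is a fixed measurable function of the $i$th shift of an i.i.d.\ sequence. With $\mathcal G_{i-1}=\sigma\{U_i,(U_k,O_k)_{k<i}\}$:
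\begin{enumerate}
\item[(i)] Under $P_\theta$, given $\mathcal G_{i-1}$, $O_i$ is $N(\delta\theta_{c(U_i)},1)$.
\item[(ii)] Under $Q$, given $\mathcal G_{i-1}$ and on $\{U_i\notin\mathcal M\}$, $O_i$ has law
\[
\tfrac{1+t(U_i)}2N(\delta,1)+\tfrac{1-t(U_i)}2N(-\delta,1),
\]
with mean $\delta t(U_i)$ and variance $1+\delta^2\{1-t^2(U_i)\}$.
\item[(iii)] The laws of $(U_i,O_i)_{i=1}^n$ under $Q$ and under $2^{-K}\sum_\theta P_\theta$ are within $4\eta$ in total variation.
\item[(iv)] Under $Q$, conditionally on an event of probability at least $1-4\eta$, the cubes $c(U_1),\ldots,c(U_n)$ are i.i.d.\ and uniform.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Regular blocks.} Each integer time starts a new block with probability $\eta/n$, independently. Each block is independently declared \emph{regular} with probability $1/(1+3\eta)$.

Fix $\theta$. At the start of a regular block, give each cube $c$ an independent state $\Lambda_c$ with density $y\mapsto e^{\theta_cy}/(2\sinh\eta)$ on $[-\eta,\eta]$. At each time $i$ in the block, perform three steps.
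\begin{enumerate}
\item Draw a cube $c$ uniformly, independently of everything so far.
\item Place $U_i$ in $c$ with independent uniform coordinates $z_2,\ldots,z_q$. If $|\Lambda_c|<\eta$, set $z_1=\Lambda_c/\eta$. Otherwise draw $z_1$ uniformly from $\{1-\eta<|z_1|<1\}$.
\item Set $O_i=\delta\theta_c+e_i$ with a fresh $N(0,1)$ variable $e_i$, and add $\delta O_i$ to $\Lambda_c$.
\end{enumerate}

Let $f_\theta$ be the density of $U_i$ given that time $i$ lies in a regular block. The number $N$ of earlier visits to $c$ within the block has $\E N\le n/(\eta K)$, so $\delta^2\E N\le\eta^6$. The current state is the initial state plus an independent increment $G$, which is $N(N\delta^2\theta_c,N\delta^2)$ given $N$. Hence $\E|G|\le\eta^6+\eta^3$. The initial density is at most $e^\eta/(2\eta)$, and convolution preserves this bound. Given $G$, the initial states that end outside $(-\eta,\eta)$ form a set of length at most $|G|$. Thus
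\[
\PP(|\Lambda_c|\ge\eta)\le(\eta^6+\eta^3)e^\eta/(2\eta)\le\eta^2.
\]
The two cases in step 2 contribute at most $e^\eta$ and $\eta^2/\eta$ to $f_\theta$. Therefore $f_\theta\le1+3\eta$.

\emph{The law $P_\theta$.} In the other blocks, draw the $U_i$ independently from the probability density $(1+3\eta-f_\theta)/(3\eta)$, and set $O_i=\delta\theta_{c(U_i)}+e_i$. Averaging over the two block types shows that $U_i$ is exactly uniform. Property (i) holds by construction.

\emph{The law $Q$.} Make two changes. Draw $\theta$ afresh and uniformly at the start of each block. In blocks that are not regular, replace $\theta_{c(U_i)}$ in $O_i$ by a fresh random sign with mean $t(U_i)$. The marginal law of $U_i$ remains uniform. Every time belongs to a block that began finitely many steps earlier, so all these sequences are functions of shifts of an i.i.d.\ sequence.

To prove (ii), condition on $\mathcal G_{i-1}$, on the block boundaries and types, and on the initial states of the current block if it is regular. If it is not regular, (ii) holds by construction. If it is regular, step 2 does not involve $\theta$ once the states are given. The likelihood of the block's $\theta$ is then proportional to
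\[
\prod_c\exp\Big\{\theta_c\Big(\Lambda_c^{\rm initial}+\delta\sum_{k}O_k\Big)\Big\}=\prod_ce^{\theta_c\Lambda_c},
\]
where $k$ runs over the earlier visits to $c$ in the block. So $\theta_c$ has conditional mean $\tanh\Lambda_c$. If $U_i\notin\mathcal M$ and $c=c(U_i)$, then $\Lambda_c=\eta z_1(U_i)$, and this mean equals $t(U_i)$. The tower property gives (ii).

Let $E$ be the event that times $1,\ldots,n$ lie in one regular block. It has the same probability, at least $1-4\eta$, under all the laws. Given $E$, the two laws in (iii) coincide and the cubes are i.i.d.\ uniform. This proves (iii) and (iv).
\end{proof}

\subsection{Proof of Theorem~\ref{minimax}}

\emph{Upper bound.} Let $L$ be the least integer with $2^{L(2\tau+q)}\ge n$. For $0\le j\le L$, let $\phi^{(j)}$ be the basis \eqref{basis}, with degree $\lceil\tau\rceil-1$, for the partition of $[0,1]^q$ into cubes of side $2^{-j}$. Use \eqref{ridge} with
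\[
\phi=(2^{-j\tau}\phi^{(j)})_{0\le j\le L},\qquad\lambda=1,\qquad\iota_i=1.
\]
Since $\|\phi\|^2\le C$, we have $w_i\ge1/(1+C)$. Level $j$ has $C2^{jq}$ coordinates, and it contributes at most $Cn2^{-2j\tau}$ to the trace of $A_n-I$. Hadamard's inequality and concavity of the logarithm give
\[
\log\det A_n\le C\sum_{j\le L}2^{jq}\log\big(1+Cn2^{-j(2\tau+q)}\big)\le C\sum_{j\le L}2^{jq}(1+L-j)\le C2^{Lq}.
\]

Let $m^{(j)}$ equal, on each cube of level $j$, the Taylor polynomial of $m$ at its center, and let $m^{(-1)}=0$. Then $|m-m^{(j)}|\le C2^{-j\tau}$. On each cube of level $j$, $m^{(j)}-m^{(j-1)}$ is a polynomial bounded by $C2^{-j\tau}$. By equivalence of norms on polynomials, its coefficients in $2^{-j\tau}\phi^{(j)}$ are bounded by $C$. Thus $m^{(L)}=\beta^\top\phi$ with $\|\beta\|^2\le C2^{Lq}$. As $v_i\le4$, Lemma~\ref{rls} yields, uniformly over $\mathcal P$,
\[
\E\sum_i\Delta_i^2\le C(2^{Lq}+n2^{-2L\tau})\le Cn^{q/(2\tau+q)}.
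\]

Define $\tilde T_n$ as $\bar T_n$ with $\hat\eps_i^2$ in place of $v_i$. We have $\hat\eps_i^2-v_i=(\zeta_i+2\Delta_i\eps_i)+\Delta_i^2$. The terms in parentheses are martingale differences whose second moments sum to at most $Cn$. Lemma~\ref{mart} gives $\sup_{\mathcal P}\E\|\tilde T_n-\bar T_n\|_\nu\le C_0\rho_n$. Under $H_0$, $\bar T_n=0$. By Markov's inequality, the test that rejects when $\|\tilde T_n\|_\nu>C\rho_n/2$ has risk at most $4C_0/C$.

\medskip
\emph{Lower bound for $\tau<q/2$.} Let $\Pi_0$ be the drift for $\pi_0$ under the uniform design, so that $\|\Pi_0\|_\nu>0$. Fix $\eta$, and take $J=\lceil n^{1/(2\tau+q)}\rceil$ and $\delta=c_1J^{-\tau}$ with $c_1^2\le\eta^7$. Lemma~\ref{feedback} applies. With $a(x)=x_1\psi(x)$ and further independent $N(0,1)$ variables $e_i'$, set
\[
X_i=U_i,\qquad Y_i=a(X_i)\{O_i-\delta t(X_i)\}+\{1-a^2(X_i)\}^{1/2}e_i'.
\]
Let $\I_{i-1}$ be generated by $\mathcal G_{i-1}$ and $(e_k')_{k<i}$. All these models are stationary and ergodic, being functions of shifts of an i.i.d.\ sequence.

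Under $P_\theta$ the errors are $N(0,1)$ given $\I_{i-1}$, and the mean is
\[
m_\theta(x)=\delta a(x)\{\theta_{c(x)}-t(x)\},
\]
extended by zero outside the unit cube. This function is smooth because $\psi$ vanishes near the cube boundaries. Its derivatives of order $k\le\lceil\tau\rceil$ are bounded by $C_\eta\delta J^k$. Hence $\|m_\theta\|_{C^\tau}\le C_\eta\delta J^\tau\le1$ for small $c_1$, and the model lies in $\mathcal P_0$.

Under $Q$ the mean is zero and
\[
v_i=1+\delta^2\pi_0(X_i)\psi^2(X_i)\{1-t^2(X_i)\}.
\]
Conditionally, the error is a standard normal variable plus a term bounded by $2\delta$. The model therefore lies in $\mathcal P$ for large $n$. Define $\Pi_n$ as $\bar T_n$ with $\pi_0(X_i)$ in place of $v_i$. By \eqref{defect}, $\E_Q\|\delta^{-2}\bar T_n-\Pi_n\|_\infty\le4q\eta$. On the event in Lemma~\ref{feedback}(iv), the empirical law of the $X_i$ converges weakly in probability to the uniform law, because $J\to\infty$. On that event $\|\Pi_n-\Pi_0\|_\nu\xrightarrow{p}0$. Markov's inequality gives
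\[
Q\big(\|\bar T_n\|_\nu\ge\delta^2\|\Pi_0\|_\nu/2\big)\ge1-C\eta-o(1),
\]
with $C$ depending only on $q$ and $\nu$.

The map that produces the data is the same under all the laws. By Lemma~\ref{feedback}(iii), every test satisfies $\max_\theta\E_{P_\theta}\varphi\ge\E_Q\varphi-4\eta$. Hence
\[
\mathcal R_n(\delta^2\|\Pi_0\|_\nu/2)\ge1-(C+4)\eta-o(1).
\]
Choose $\eta$ small, and note that $\delta^2$ is of order $n^{-2\tau/(2\tau+q)}$.

\medskip
\emph{Lower bound for $\tau\ge q/2$.} For variances $s,s'\ge1/2$, the Kullback--Leibler divergence satisfies
\begin{equation}\label{kl}
\mathrm{KL}\{N(\mu,s),N(\mu',s')\}\le(\mu-\mu')^2+2(s-s')^2.
\end{equation}
Take i.i.d.\ uniform covariates, $m=0$, and normal errors with variance either $1$ or $1+\eta\pi_0(X_i)/\sqrt n$. By \eqref{kl} and Pinsker's inequality, the two sample laws are within $\eta$ in total variation. Under the second, $\sqrt n\|\bar T_n\|_\nu\xrightarrow{p}\eta\|\Pi_0\|_\nu$. The conclusion follows as above.\qed

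\subsection{Proof of Theorem~\ref{pointwise}}

We run independent copies of Lemma~\ref{feedback} and store them in successive groups of digits of the covariate.

\medskip
\emph{Step 1: the scales.} Let $\eta_j=4^{-j}$ for $j\ge1$, and let $b_0=1$. Given the integer $b_{j-1}$ and a sample size $n_j$, put
\[
\delta_j^2=\frac{\kappa}{\eta_j^2\sqrt{n_j}},\qquad J_j=\big\lceil(n_j\delta_j^2/\eta_j^7)^{1/q}\big\rceil.
\]
Lemma~\ref{feedback} applies to $(\eta_j,J_j,\delta_j,n_j)$. Extend the corresponding $c_j,t_j,\psi_j$ periodically. On $[0,1]^q$ define
\[
a_j(x)=\eta_jx_1\psi_j(b_{j-1}x),\qquad
m_{j,\theta}(x)=\delta_ja_j(x)\{\theta_{c_j(b_{j-1}x)}-t_j(b_{j-1}x)\},
\]
and set both to zero elsewhere. As before,
\[
\|m_{j,\theta}\|_{C^\tau}\le C_j\delta_jJ_j^\tau\le C_j'\,n_j^{\tau/(2q)-1/4},
\]
with constants that do not depend on $n_j$ or $\theta$. Since $\tau<q/2$, we can choose $n_j$ larger than the earlier sample sizes and so large that this bound is at most $2^{-j}$ and $\delta_j\le1$. Then choose an integer $M_j\ge2J_jn_j/\eta_j$, and set $b_j=b_{j-1}M_j$.

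\medskip
\emph{Step 2: a family of null models.} Let $\omega=(\omega_j)_{j\ge1}$, where each $\omega_j$ is either $0$ or a sign vector of length $J_j^q$. Take independent sequences $(U_{ji},O_{ji})_{i\in\mathbb Z}$, called levels. Level $j$ has law $Q$ if $\omega_j=0$ and law $P_{\omega_j}$ otherwise. With floors taken coordinatewise, set
\[
X_i=\sum_{j\ge1}\lfloor M_jU_{ji}\rfloor/b_j.
\]
The digits are independent and uniform, so $X_i$ is uniform on $[0,1]^q$.

The fractional part $\tilde U_{ji}$ of $b_{j-1}X_i$ is also uniform, and a.s.\ it is within $1/M_j$ of $U_{ji}$ in each coordinate. This is at most $\eta_j/n_j$ in the rescaled coordinates $z$. Consequently, whenever $a_j(X_i)\ne0$,
\begin{equation}\label{round}
c_j(U_{ji})=c_j(\tilde U_{ji}),\qquad U_{ji}\notin\mathcal M_j,\qquad |t_j(U_{ji})-t_j(\tilde U_{ji})|\le1/n_j.
\end{equation}
Define
\[
(t_{ji},s_{ji})=\begin{cases}\big(t_j(\tilde U_{ji}),\,1\big),&\omega_j\ne0,\\[2pt]
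\big(t_j(U_{ji}),\,1+\delta_j^2\{1-t_j^2(U_{ji})\}\big),&\omega_j=0,\end{cases}
\]
and, with further independent $N(0,1)$ variables $e_i'$,
\begin{equation}\label{resp}
Y_i=\sum_ja_j(X_i)(O_{ji}-\delta_jt_{ji})+\Big\{1-\sum_ja_j^2(X_i)s_{ji}\Big\}^{1/2}e_i'.
\end{equation}
The first series converges a.s.\ and in $L^4$, and the expression in braces is at least $1/2$.

Let $\I_{i-1}$ be generated by all $U_{ji}$ and by all $U_{jk},O_{jk},e_k'$ with $k<i$. Given $\I_{i-1}$, the $O_{ji}$ are independent over $j$. By Lemma~\ref{feedback}(i)--(ii) and \eqref{round}, $Y_i$ has conditional variance one and conditional mean $m_\omega(X_i)$, where
\[
m_\omega=\sum_{j:\,\omega_j\ne0}m_{j,\omega_j},\qquad\|m_\omega\|_{C^\tau}\le1.
\]
Conditionally, the error is a centered normal variable with variance in $[1/2,1]$ plus an independent term bounded by $2\sum_j\eta_j=2/3$. Its fourth moment is at most $(3^{1/4}+2/3)^4<16$, and its square is not constant. The sequence is a function of shifts of an i.i.d.\ sequence. Hence each $\omega$ defines a member of $\mathcal N$.

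\medskip
\emph{Step 3: comparison at $n=n_j$.} Fix all coordinates of $\omega$ except the $j$th, and consider two laws for the sample. The first is the null law averaged uniformly over the sign vectors $\omega_j$. The second is the $\kappa$-alternative to the model with $\omega_j=0$.

Formula \eqref{resp} does not involve the signs in $\omega_j$. By Lemma~\ref{feedback}(iii), we can couple the two laws so that, with probability at least $1-4\eta_j$, all level variables at times $1,\ldots,n$ agree. Given these variables, the responses are independent and normal under both laws, with variances at least $1/2$. On the coupling event, their means differ by at most $1/n$, by \eqref{round}. Their variances differ by
\[
\frac{\kappa\pi_0(X_i)}{\sqrt n}-a_j^2(X_i)\delta_j^2\{1-t_j^2(U_{ji})\}
=\frac{\kappa\pi_0(X_i)}{\sqrt n}\big[1-\psi_j^2(\tilde U_{ji})\{1-t_j^2(U_{ji})\}\big].
\]
The last bracket lies in $[0,1]$. By \eqref{defect}, \eqref{kl}, and the inequalities of Pinsker and Jensen, the total variation distance between the two laws is at most
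\begin{equation}\label{tv}
4\eta_j+(n_j^{-1}+8q\kappa^2\eta_j)^{1/2}.
\end{equation}
This tends to zero, uniformly in the other coordinates of $\omega$.

\medskip
\emph{Step 4: part (a).} Let $\mu$ make the $\omega_j$ independent, equal to $0$ with probability $1/2$ and otherwise uniform on the sign vectors. Let $\alpha_j(\omega)$ and $\beta_j(\omega)$ be the rejection probabilities of $\varphi_{n_j}$ under model $\omega$ and under its $\kappa$-alternative. These are measurable in $\omega$, and \eqref{tv} gives
\begin{equation}\label{close}
\E_\mu[\beta_j\mid\omega_j=0]-\E_\mu[\alpha_j\mid\omega_j\ne0]\to0.
\end{equation}

Suppose that $\beta(\omega)=\liminf_j\beta_j(\omega)>\alpha$ for every $\omega$. Choose $c>0$ with $\mu(\beta>\alpha+c)\ge3/4$. This event has conditional probability at least $1/2$ given $\omega_j=0$, so $\E_\mu[\beta\mid\omega_j=0]\ge\alpha+c/2$. By dominated convergence, $\E_\mu(\beta-\beta_j)_+\to0$ and $\E_\mu(\alpha_j-\alpha)_+\to0$. Both conditioning events have probability $1/2$, so the left side of \eqref{close} is at least $c/2-o(1)$. This contradiction proves (a), with the exceptional model taken from Step 2.

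\medskip
\emph{Step 5: part (b).} Suppose such statistics exist, and take $\kappa=20/\|\Pi_0\|_\nu$. Given the level variables, the $\kappa$-alternative multiplies the $i$th normal variance by $1+r_i$, where $0\le r_i\le2\kappa/\sqrt n$. The likelihood ratio has conditional second moment $\prod_i(1-r_i^2)^{-1/2}$, which is bounded for large $n$. The alternative is therefore contiguous to model $\omega$. Since $T_n^0$ is the same function of the data under both, $\|\tilde T_n-T_n^0\|_\nu=o_p(n^{-1/2})$ under the alternative as well.

In \eqref{drift}, $\E\|B_n\|_\nu^2\le16+o(1)$, and $\|\Pi\|_\nu$ equals $0$ under the null and $20$ under the alternative. By Chebyshev's inequality, the test that rejects when $\sqrt n\|\tilde T_n\|_\nu>10$ has asymptotic size below $1/4$ at each member of $\mathcal N$. Its asymptotic power exceeds $3/4$ along the $\kappa$-alternative to every model of Step 2. This contradicts Step 4.\qed

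\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Aronow, P. M. and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

Brown, R. L., Durbin, J. and Evans, J. M. (1975). Techniques for testing the constancy of regression relationships over time. \emph{J. R. Stat. Soc. B} 37.

Cai, T. T., Levine, M. and Wang, L. (2009). Variance function estimation in multivariate nonparametric regression with fixed design. \emph{J. Multivariate Anal.} 100.

Davydov, Y. A., Lifshits, M. A. and Smorodina, N. V. (1998). \emph{Local Properties of Distributions of Stochastic Functionals}. American Mathematical Society.

Delyon, B. (2009). Exponential inequalities for sums of weakly dependent variables. \emph{Electron. J. Probab.} 14.

Dette, H. and Hetzler, B. (2009). A simple test for the parametric form of the variance function in nonparametric regression. \emph{Ann. Inst. Statist. Math.} 61.

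Dobriban, E., Mukherjee, R., Robins, J. M. and Wang, Z. (2026). Improved variance estimation in homoskedastic nonparametric random-design regression via a two-scale approach. arXiv:2609.08783.

Escanciano, J. C. (2007). Weak convergence of non-stationary multivariate marked processes with applications to martingale testing. \emph{J. Multivariate Anal.} 98.

Feng, Y. and Song, X. (2026). Robust tests for heteroskedasticity in nonparametric regression under covariate-dependent higher-order moments. arXiv:2611.15625.

Gaillard, P. and Gerchinovitz, S. (2015). A chaining algorithm for online nonparametric regression. \emph{Conference on Learning Theory}.

Ghoudi, K., La\"ib, N. and Chaouch, M. (2021). Joint parametric specification checking of conditional mean and volatility in time series models with martingale difference innovations. arXiv:2107.00633.

Hedayat, A. and Robson, D. S. (1970). Independent stepwise residuals for testing homoscedasticity. \emph{J. Amer. Statist. Assoc.} 65.

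Khamaru, K., Deshpande, Y., Lattimore, T., Mackey, L. and Wainwright, M. J. (2021). Near-optimal inference in adaptive linear regression. arXiv:2107.02266.

Kotekal, S. and Kundu, S. (2025). Optimal heteroskedasticity testing in nonparametric regression. \emph{Ann. Statist.} 53.

Koul, H. L. and Stute, W. (1999). Nonparametric model checks for time series. \emph{Ann. Statist.} 27.

Lai, T. L. and Wei, C. Z. (1982). Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. \emph{Ann. Statist.} 10.

Lattimore, T. (2023). A lower bound for linear and kernel regression with adaptive covariates. \emph{Conference on Learning Theory}.

McClean, A., Balakrishnan, S., Kennedy, E. H. and Wasserman, L. (2024). Double cross-fit doubly robust estimators: beyond series regression. arXiv:2403.15175.

McLeish, D. L. (1974). Dependent central limit theorems and invariance principles. \emph{Ann. Probab.} 2.

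Mohr, M. and Neumeyer, N. (2019). Nonparametric volatility change detection. arXiv:1906.02996.

Ritov, Y. and Bickel, P. J. (1990). Achieving information bounds in non and semiparametric models. \emph{Ann. Statist.} 18.

Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. \emph{IMS Collections} 2.

Schalkwijk, J. P. M. and Kailath, T. (1966). A coding scheme for additive noise channels with feedback, I. \emph{IEEE Trans. Inform. Theory} 12.

Tsukuda, K. and Nishiyama, Y. (2020). Weak convergence of marked empirical processes in a Hilbert space and its applications. \emph{Electron. J. Stat.} 14.

van der Laan, M. J. and Lendle, S. D. (2014). Online targeted learning. Working paper, Division of Biostatistics, University of California, Berkeley.

van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

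Zhu, L., Fujikoshi, Y. and Naito, K. (2001). Heteroscedasticity checks for regression models. \emph{Sci. China Ser. A} 44.
\endgroup

\end{document}
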